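\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Minimax friction estimation at low excitation for Coulomb brush tires, with and without intelligent tire sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intelligent tires are expected to reveal the available road friction long before it is used up. This paper quantifies their advantage over chassis instrumentation for an all-wheel steering single-track vehicle at constant speed. The tires obey the transient brush model, with a flexible carcass, a constant Coulomb friction coefficient, and a known concave pressure distribution that vanishes linearly at the edges. Disturbances and measurement errors are white noises, and the lateral forces are limited to a small fraction $\eps$ of the vertical loads. The shortest time needed to estimate the friction coefficient within $h$, over all estimators and all feedback steering laws with bounded slip, is determined up to constant factors. For calibrated tires and slip angles below an explicit threshold, chassis measurements require a time of order $\eps^{-4}h^{-2}$, even if the rigid body motion is known exactly and the aligning moments are measured. One sensor rotating with the tire reduces this to $\eps^{-3}h^{-2}$ if it measures the tread deflection, and to $\eps^{-1}h^{-1}$ if it measures the deformation velocity. Above the threshold, the leading edge rectifies short slip pulses into a friction-dependent mean force, and the chassis time drops to $\eps^{-2}h^{-2}$. The transition between the two regimes is also determined. Below the threshold, with unknown cornering stiffnesses and relaxation lengths, the three times are $\eps^{-4}h^{-2}$, $\eps^{-3}h^{-2}$, and $\eps^{-2}h^{-2}$. If the pressure distribution is unknown, friction is not identifiable at sufficiently low excitation.
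\end{abstract}

\section{Introduction}\label{sect:intro}
\IEEEPARstart{T}{he} tire-road friction coefficient sets the braking distance and the cornering speed of a vehicle. An automated vehicle should therefore know it before an emergency occurs. In ordinary driving, however, the tires work almost linearly, and their forces hardly depend on friction \cite{Pacejka}. Estimation at low excitation is consequently a central problem in vehicle control.

Most estimators rely on chassis signals, possibly including the aligning moment \cite{Hsu}. For estimators based on the brush model, the friction utilization required for a prescribed accuracy was found in \cite{Prokes} to range from 54\% to 94\%. The design of the force excitation was studied in \cite{Albinsson}, where the performance of the strategies depended on the tire model and on the noise level. Slip-slope methods \cite{Gustafsson} need less excitation, but rest on an empirical correlation between stiffness and road surface. Intelligent tires offer another route, because they observe the deformation \cite{Erdogan,Hong} and the local sliding \cite{Niskanen} inside the contact patch.

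Romano, Aamo, \AA slund, and Frisk \cite{Source} recently placed such sensors in a control-theoretic framework. They coupled the \emph{ordinary differential equations} (ODEs) of an all-wheel steering vehicle with the \emph{partial differential equations} (PDEs) of its tires, and solved a tracking problem by measuring the deformation velocity of the tread. Their design uses linear tires with known parameters, and enough sensors for one to be always in contact. An adaptive observer for uncertain friction in a distributed Dahl model was developed in \cite{Adaptive}.

These works assess particular algorithms or excitations. They leave open whether a better maneuver or estimator could make the tire sensors unnecessary. The present paper answers this question for the vehicle of \cite{Source}, with Coulomb friction as in \cite{Book,Carcass}. The lateral forces are limited to a small fraction $\eps$ of the vertical loads. The slip angles may exceed a fixed level, chosen below an explicit threshold, on at most a fraction $\theta$ of each contact length. Under the assumptions of Section~\ref{sect:model}, which include white noise and a known pressure distribution, Table~\ref{tab:rates} gives the order of the shortest time needed to reach accuracy $h$. Each lower bound holds for all estimators and all feedback laws with bounded slip. Each upper bound is attained with at most one tire sensor.

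\begin{table}[t]
\centering
\caption{Order of the minimax estimation time for small $\eps$\\ (Theorems \ref{th:main} and \ref{th:unknown}).}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{\textbf{Calibrated tires}} & \textbf{Unknown $C_i,\lambda_i$}\\
\textbf{Sensors} & $\theta=0$ & $\theta=1$ & $\theta=0$\\
\midrule
Chassis & $\eps^{-4}h^{-2}$ & $\eps^{-2}h^{-2}$ & $\eps^{-4}h^{-2}$\\
With deflection & $\eps^{-3}h^{-2}$ & $\eps^{-2}h^{-2}$ & $\eps^{-3}h^{-2}$\\
With velocity & $\eps^{-1}h^{-1}$ & $\eps^{-1}h^{-1}$ & $\eps^{-2}h^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

It is classical that friction enters the stationary brush force at second order in the slip \cite{Pacejka}. This suggests the exponent four, but only for stationary maneuvers. It is proved here that no transient improves this exponent below the threshold, and that suitable transients halve it above the threshold. The main step is to show that a small total force confines all sliding to the edges of the patch, whatever the slip history. The tools borrowed from elsewhere are the sweeping process \cite{Moreau}, the standard estimates for the play operator \cite{Brokate}, and the two-point method for statistical lower bounds \cite{Tsybakov}. The factor $h^{-1}$ is an instance of the known fast rate for locating a jump in white noise \cite{Ibragimov}. No matching bounds over all transient maneuvers appear to have been available for friction estimation.

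Section~\ref{sect:model} introduces the model and formulates the problem. Section~\ref{sect:sens} bounds the influence of friction on the measurements. Section~\ref{sect:design} constructs optimal maneuvers and estimators, and proves the main results. Section~\ref{sect:num} gives a numerical illustration and discusses the assumptions, and Section~\ref{sect:concl} concludes the paper.

\subsection{Notation}
The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the fixed data of Section~\ref{sect:model}, including the speed, the sensors, and the noise intensities. They never depend on $\eps$, $\theta$, $h$, the failure probability $\gamma$, the horizon, the steering law, or the value of $\mu\in[\mu_-,\mu_+]$. Numbered constants keep their values. The relation $A\asymp B$ means $cB\le A\le KB$. The Lebesgue measure and the indicator function of a set $E$ are $|E|$ and $\one_E$. The $L^2(0,T)$ norm is $\|\cdot\|_T$, and the supremum norm is $\|\cdot\|_\infty$. Relations involving derivatives hold almost everywhere. Throughout, $0<\eps\le\eps_0$, where the constant $\eps_0$ is decreased finitely many times.

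\section{Model description and problem formulation}\label{sect:model}
This Section presents the vehicle, its sensors, and the estimation problem, and then collects some basic properties of the tire model.

\subsection{Model description}
The lateral velocity and yaw rate $\bm x=[v_y\;r]^{\mathrm T}$ obey
\begin{equation}\label{eq:body}
\mathrm d\bm x=(\mathbf A_1\bm x+\mathbf A_2\bm Y)\dif t+\bm\Sigma\dif\bm W_0,
\end{equation}
where $\bm Y=[Y_1\;Y_2]^{\mathrm T}$ contains the front and rear axle forces, and
\[
\mathbf A_1=\begin{bmatrix}0&-v_x\\0&0\end{bmatrix},\qquad
\mathbf A_2=\begin{bmatrix}-1/m&-1/m\\-l_1/I_z&l_2/I_z\end{bmatrix}.
\]
The speed $v_x$, mass $m$, inertia $I_z$, and axle distances $l_1,l_2$ are known positive constants, so $\mathbf A_2$ is invertible. Wind and road disturbances are modeled by a standard Brownian motion $\bm W_0$ and a known invertible matrix $\bm\Sigma$. The steering angles $\delta_1,\delta_2$ determine the slip angles
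\begin{equation}\label{eq:slips}
\alpha_1=\frac{v_y+l_1r}{v_x}-\delta_1,\qquad
\alpha_2=\frac{v_y-l_2r}{v_x}-\delta_2.
\end{equation}

The index $i\in\{1,2\}$ is omitted when a single axle is considered. Let $2a$ be its contact length, $F_z$ its load, $C$ its cornering stiffness, and $\lambda\ge a$ its relaxation length. Define
\[
s\triangleq\frac{v_xt}{2a},\quad \phi\triangleq\frac a\lambda,\quad
\psi\triangleq1-\phi,\quad q(\xi)\triangleq\frac{F_z}{2C}\,\bar p(\xi),
\]
where $\bar p$ is the normalized pressure and $\xi\in[0,1]$ is measured from the leading edge. The unit of time is chosen so that $s=t$ on the front axle.

\begin{assumption}\label{ass:p}
The function $\bar p\in C^1([0,1])$ is concave, vanishes at both ends, and has unit integral. The friction coefficient $\mu$ is an unknown constant in $[\mu_-,\mu_+]$, with $0<\mu_-<\mu_+$.
\end{assumption}
The usual parabolic pressure is included. Assumption~\ref{ass:p} gives $q'(0)>0>q'(1)$ and
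\begin{equation}\label{eq:q}
q(\xi)\asymp\min\{\xi,1-\xi\}.
\end{equation}

The bristles are labeled by the value $\tau$ of $s$ at which they enter the patch. In units of the contact length, let $\eta(s)$ be the common lateral displacement of their bases, and $\zeta_\tau(s)$ that of the tip of bristle $\tau$. For $s\in[\tau,\tau+1]$, the deflection $z_\tau\triangleq\eta-\zeta_\tau$ satisfies $z_\tau(\tau)=0$ and Coulomb's law
\begin{equation}\label{eq:law}
|z_\tau|\le g,\qquad \zeta_\tau'\,(z_\tau-w)\ge0\quad\text{for all }|w|\le g,
\end{equation}
with $g(s)=\mu q(s-\tau)$. Thus $\zeta_\tau'>0$ requires $z_\tau=g$, and $\zeta_\tau'<0$ requires $z_\tau=-g$. The force and the aligning moment are
\begin{align*}
Y&=2C\bar z,\qquad \bar z(s)\triangleq\int_0^1z_{s-\xi}(s)\dif\xi,\\
M&=2aC\int_0^1(1-2\xi)z_{s-\xi}(s)\dif\xi.
\end{align*}
The carcass acts as a spring in series with the bristles. With $\beta(s)\triangleq\int_0^s\alpha$, this gives $\eta=\beta-(\psi/\phi)\bar z$. Equivalently,
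\begin{equation}\label{eq:carcass}
\eta=\phi\beta+\psi P[\eta],\qquad
P[\eta](s)\triangleq\int_{s-1}^s\zeta_\tau(s)\dif\tau,
\end{equation}
since $P[\eta]=\eta-\bar z$. The tires start undeformed, that is, $\alpha=\beta=\eta=0$ for $s<0$. If the friction bound is removed, $u(\xi,t)=4az_{s-\xi}(s)$ solves the linear tire PDE of \cite{Source}.

\subsection{Measurements and problem formulation}
Three sensor suites are compared.
\begin{itemize}
\item Suite $0$ (\emph{chassis}) provides the exact trajectory $\bm x$ and noisy measurements of $M_1$ and $M_2$.
\item Suite $1$ (\emph{deflection}) adds to suite $0$ a fixed finite number of tread sensors that measure $z_\tau$.
\item Suite $2$ (\emph{velocity}) adds to suite $0$ a fixed finite number of tread sensors that measure $z_\tau'$, as in \cite{Source}.
\end{itemize}
In suites $1$ and $2$, at least one sensor is on the front axle. Each sensor rotates with its tire and enters the patch at known values $\tau_n=\tau_0+n\Lambda$, $n\in\mathbb Z$, where $\Lambda>1$ is the circumference in contact lengths. Its signal is zero outside the patch. The moments and the tread signals are observed in white noises of fixed positive intensities, independent of each other and of $\bm W_0$.

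Given $\bm x(0)$, observing $\bm x$ is equivalent to observing $\int_0^t\bm\Sigma^{-1}\mathbf A_2\bm Y\dif t+\bm W_0(t)$. After scaling, all the data therefore take the form
\begin{equation}\label{eq:obs}
\mathrm d\bm Z=\bm f_\mu(t)\dif t+\mathrm d\bm W,
\end{equation}
where $\bm W$ is a standard Brownian motion and $\bm f_\mu$ is a causal functional of the slip angles. Coordinates containing only noise may be appended to $\bm Z$. This allows randomization, and covers noisy measurements of the chassis motion.

By \eqref{eq:slips}, choosing the steering angles is equivalent to choosing the slip angles. A \emph{policy} is thus a progressively measurable functional of $\bm Z$ that assigns $(\alpha_1,\alpha_2)\in[-\bar\alpha,\bar\alpha]^2$. The signal $\bm f_\mu$ is bounded by Proposition~\ref{prop:wp} below. Hence, by Girsanov's theorem \cite{Karatzas}, \eqref{eq:obs} has a unique law $\mathbb P_\mu$ on $[0,T]$, whose density with respect to the Wiener measure is
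\begin{equation}\label{eq:lik}
L_\mu=\exp\Bigl(\int_0^T\bm f_\mu^{\mathrm T}\dif\bm Z-\tfrac12\|\bm f_\mu\|_T^2\Bigr).
\end{equation}

The slip threshold mentioned in Section~\ref{sect:intro} is
\begin{equation}\label{eq:thr}
\alpha_i^*(\mu)\triangleq\frac{\mu q_i'(0)}{\phi_i}
=\frac{\mu F_{zi}\lambda_i\,\bar p'(0)}{2a_iC_i}.
\end{equation}
\begin{assumption}\label{ass:a}
The fixed levels $\alpha_1^0,\alpha_2^0,\bar\alpha$ satisfy $0<\alpha_i^0<\alpha_i^*(\mu_-)$ and $\bar\alpha>\alpha_1^*(\mu_+)$.
\end{assumption}
Let $\theta\in[0,1]$, and let $E$ be the set of values of $s$ in the run at which $|\alpha(s)|>\alpha^0$. A run on $[0,T]$ is called \emph{gentle for $\mu$} if, on both axles,
\begin{subequations}\label{eq:gentle}
\begin{align}
|Y(t)|&\le\eps F_z &&\text{for all }t\in[0,T],\label{eq:gentleA}\\
|E\cap I|&\le\theta &&\text{for all unit intervals }I.\label{eq:gentleB}
\end{align}
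\end{subequations}
For $\theta=0$ the slips stay below the threshold, whereas for $\theta=1$ condition \eqref{eq:gentleB} is void.

\begin{problem}[Friction estimation problem]\label{prob}
For suite $j$, determine the infimum $T_j$ of the horizons $T$ for which some policy and some estimator $\hat\mu(\bm Z)$ satisfy
\begin{equation}\label{eq:goal}
\mathbb P_\mu\bigl(\text{the run is gentle for }\mu,\ |\hat\mu-\mu|\le h\bigr)\ge1-\gamma
\end{equation}
for every $\mu\in[\mu_-,\mu_+]$.
\end{problem}
Until Section~\ref{sect:unknown}, all parameters other than $\mu$ are known.

\subsection{Basic properties}
Equation \eqref{eq:law} says that the tip is swept by the interval $[\eta-g,\eta+g]$. For Lipschitz $\eta$ and $g\ge0$ and an initial value in this interval, there is a unique absolutely continuous solution, and its Lipschitz constant is at most the sum of those of $\eta$ and $g$ \cite{Moreau}. The next estimates are standard for constant $g$ \cite{Brokate}.

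\begin{lemma}\label{lem:play}
Let $(\eta,g,\zeta)$ and $(\tilde\eta,\tilde g,\tilde\zeta)$ satisfy \eqref{eq:law} on $[s_0,s_1]$, and let $\Delta$ denote the tilded quantity minus the plain one.
\begin{enumerate}
\item[(i)] If $\zeta(s_0)=\eta(s_0)$, then $\zeta(s)\in\eta([s_0,s])$.
\item[(ii)] $\|\Delta\zeta\|_\infty\le\max\{|\Delta\zeta(s_0)|,\ \|\Delta\eta\|_\infty+\|\Delta g\|_\infty\}$.
\item[(iii)] If $g=\tilde g$, then $\int_{s_0}^{s_1}|\Delta\zeta'|\le|\Delta z(s_0)|+\int_{s_0}^{s_1}|\Delta\eta'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tip cannot increase while $\zeta>\eta$, nor decrease while $\zeta<\eta$, which gives (i). If $\Delta\zeta>\|\Delta\eta\|_\infty+\|\Delta g\|_\infty$, then $\tilde z<\tilde g$ and $z>-g$, so $\Delta\zeta'\le0$. Together with the symmetric statement, this gives (ii).

For $g=\tilde g$, adding the two variational inequalities yields $\Delta\zeta'\Delta z\ge0$. Hence $|\Delta z|'+|\Delta\zeta'|\le|\Delta\eta'|$ where $\Delta z\ne0$. The same holds almost everywhere on $\{\Delta z=0\}$, because $\Delta z'=|\Delta z|'=0$ there. Integration gives (iii).
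\end{proof}

\begin{proposition}[Well-posedness]\label{prop:wp}
For every measurable $\alpha$ with $|\alpha|\le\bar\alpha$, the system \eqref{eq:law}--\eqref{eq:carcass} has a unique Lipschitz solution. It is causal, satisfies $|\eta'|,|\zeta_\tau'|,|z_\tau'|\le K$, and obeys
\begin{equation}\label{eq:deta}
\eta'(s)=\phi\alpha(s)+\psi\int_{s-1}^s\zeta_\tau'(s)\dif\tau.
\end{equation}
If $\alpha\ge0$, then $\eta'\ge\phi\alpha$.
\end{proposition}
\begin{proof}
Let $\eta$ be Lipschitz and zero for $s\le0$. Since $q(0)=q(1)=0$, each $z_\tau$ extends by zero to a Lipschitz function. Fubini's theorem then gives $\bar z'=\int_{s-1}^sz_\tau'\dif\tau$, and so $P[\eta]'=\int_{s-1}^s\zeta_\tau'\dif\tau$.

Consequently, the map $\eta\mapsto\phi\beta+\psi P[\eta]$ preserves the Lipschitz bound $\bar\alpha+(\psi/\phi)\mu_+\|q'\|_\infty$. By Lemma~\ref{lem:play}(ii), it contracts the supremum norm by the factor $\psi<1$ on every finite horizon. This proves existence, uniqueness, causality, and \eqref{eq:deta}.

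If $\eta$ is nondecreasing, Lemma~\ref{lem:play}(i) gives $z_\tau\ge0$, and hence $\zeta_\tau'\ge0$. For $\alpha\ge0$ the map therefore preserves nondecreasing functions, and the last claim follows from \eqref{eq:deta}.
\end{proof}
The fixed point depends continuously on $\beta$. Defining derivatives through left difference quotients thus makes $\bm f_\mu$ progressively measurable.

\section{Sensitivity of the measurements to friction}\label{sect:sens}
The estimates of this Section hold for every slip history separately, which is why they apply under arbitrary feedback. One axle is considered on a horizon $s\le S$, with
\[
\omega(\eta)\triangleq\sup\{|\eta(s)-\eta(\hat s)|:\ s,\hat s\le S,\ |s-\hat s|\le1\}.
\]

\subsection{Confinement of the sliding zones}
A small force could in principle conceal large deflections of opposite signs. Lemma~\ref{lem:conf} shows that this cannot happen if the force has been small throughout the run.

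\begin{lemma}\label{lem:conf}
The following statements hold.
\begin{enumerate}
\item[(a)] For every $\mu$ and $\tau$, $|z_\tau|\le\omega(\eta)\le K\omega(\beta)$.
\item[(b)] There is a constant $K_0$ such that, if \eqref{eq:gentleA} holds for some $\mu\in[\mu_-,\mu_+]$, then $\omega(\beta)\le K_0\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Lemma~\ref{lem:play}(i) gives the first inequality and $P[\eta](s)\in\eta([s-1,s])$. Since $\eta-\beta=\psi(P[\eta]-\beta)$,
\[
\|\eta-\beta\|_\infty\le\psi\bigl(\|\eta-\beta\|_\infty+\omega(\beta)\bigr).
\]
Therefore $\omega(\eta)\le(1+2\psi/\phi)\omega(\beta)$.

(b) Put $\bar\eps\triangleq\eps F_z/(2C)$ and $D\triangleq\omega(\eta)$, so that $|\bar z|\le\bar\eps$. By (a) and \eqref{eq:q}, there is a constant $\kappa>0$ such that no tip moves while $\kappa D<\xi<1-\kappa D$. Suppose first that $\kappa D\le1/112$.

Let $0\le s-\hat s\le\kappa D$. The bristles with $\tau\in[s-1+\kappa D,\hat s-\kappa D]$ contribute equally to $P[\eta](s)$ and $P[\eta](\hat s)$. In each integral, the remaining bristles have the same measure, at most $3\kappa D$, and their tips lie within $D$ of $\eta(\hat s)$. Since $\eta=P[\eta]+\bar z$,
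\[
|\eta(s)-\eta(\hat s)|\le2\bar\eps+6\kappa D^2.
\]
By Lemma~\ref{lem:play}(i), the same bound applies to $|\zeta_\tau(s)-\eta(\tau)|$ for $s-\tau\le1-\kappa D$. For the other bristles this difference is at most $D$. Hence the functions
\[
\bar\eta(s)\triangleq\int_0^1\eta(s-\xi)\dif\xi,\qquad \rho\triangleq\eta-\bar\eta
\]
satisfy $\|\rho\|_\infty\le3\bar\eps+7\kappa D^2$.

The identity $\bar\eta'(s)=\eta(s)-\eta(s-1)$ and an integration by parts give, respectively,
\begin{gather*}
\bar\eta'(s)=\int_0^1\bar\eta'(s-\xi)\dif\xi+\rho(s)-\rho(s-1),\\
\int_0^1(1-\xi)\bar\eta'(s-\xi)\dif\xi=\int_0^1\rho(s-\xi)\dif\xi.
\end{gather*}
Substituting the second relation into the first leaves the kernel $\xi$ acting on $\bar\eta'$. Thus $\|\bar\eta'\|_\infty\le\frac12\|\bar\eta'\|_\infty+3\|\rho\|_\infty$, and
\[
D\le\|\bar\eta'\|_\infty+2\|\rho\|_\infty\le8\|\rho\|_\infty\le24\bar\eps+56\kappa D^2.
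\]
It follows that $\kappa D\le1/112$ implies $D\le48\bar\eps$, on this horizon and on every shorter one. Now $D$ is continuous in the horizon and vanishes at $S=0$. Hence $D\le48\bar\eps$ for all $S$, provided that $48\kappa\bar\eps<1/112$. Finally, $\omega(\beta)\le D+2(\psi/\phi)\bar\eps$.
\end{proof}

A slip history is said to be \emph{of class $(\eps,\theta)$} if $|\alpha|\le\bar\alpha$, $\omega(\beta)\le K_0\eps$, and \eqref{eq:gentleB} holds. This notion does not involve $\mu$. By Lemma~\ref{lem:conf}(b), it covers every run that is gentle for some $\mu$.

For such a history and every $\mu$, Lemma~\ref{lem:conf}(a) gives $|z_\tau|\le K\eps$. There is consequently a length $\ell=K_1\eps\le1/4$, with $K_1\ge1$, such that
\begin{equation}\label{eq:middle}
|z_\tau(\tau+\xi)|<\mu q(\xi),\qquad \xi\in[\ell,1-\ell].
\end{equation}
The intervals $[0,\ell]$ and $[1-\ell,1]$ are called the \emph{leading} and \emph{trailing zones}. Only these zones contribute to the integral in \eqref{eq:deta}, so
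\begin{equation}\label{eq:tread}
|\eta'-\phi\alpha|\le K\eps.
\end{equation}
Sliding in the trailing zone affects a bristle only briefly, whereas sliding in the leading zone affects its whole passage. The next result limits how often the latter occurs.

\begin{lemma}\label{lem:lead}
For a history of class $(\eps,\theta)$, there are a set $B\subset\mathbb R$ and a length $\ell_\theta\le\min\{\ell,K\theta\}$, both independent of $\mu$, with the following properties. No bristle slides on $[\ell_\theta,1-\ell]$, no bristle with $\tau\notin B$ slides on $[0,1-\ell]$, and $|B\cap I|\le K\theta$ for every unit interval $I$.
\end{lemma}
\begin{proof}
Choose $c_0>0$ with $\phi\alpha^0+3c_0\le\mu_-q'(0)$. For small $\eps$, continuity of $q'$ and \eqref{eq:tread} give
\begin{equation}\label{eq:margin}
\begin{aligned}
\mu q'(\xi)&\ge\phi\alpha^0+2c_0,\qquad\xi\in[0,\ell],\\
|\eta'-\phi\alpha|&\le c_0.
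\end{aligned}
\end{equation}
For $\xi\in(0,\ell]$, Lemma~\ref{lem:play}(i) then yields
\[
|z_\tau(\tau+\xi)|\le\int_\tau^{\tau+\xi}\!|\eta'|
\le\mu q(\xi)-c_0\xi+\bar\alpha\,|E\cap[\tau,\tau+\xi]|.
\]
Hence the friction bound can be reached at $\xi$ only if
\begin{equation}\label{eq:dense}
|E\cap[\tau,\tau+\xi]|\ge c_0\xi/\bar\alpha.
\end{equation}
This forces $\xi\le\ell_\theta\triangleq\min\{\ell,\bar\alpha\theta/c_0\}$. Let $B$ be the set of $\tau$ for which \eqref{eq:dense} holds for some $\xi\in(0,\ell]$.

On $B\cap I$, the uncentered maximal function of the indicator of $E\cap(I+[0,1])$ is at least $c_0/\bar\alpha$. This indicator has $L^1$ norm at most $2\theta$. By the Hardy--Littlewood inequality, the set where the maximal function of an integrable $f$ is at least $y>0$ has measure at most $K\|f\|_{L^1}/y$. Thus $|B\cap I|\le K\theta$.
\end{proof}

\subsection{Sensitivity estimates}
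The \emph{information rates} of the three suites are defined as
\begin{equation}\label{eq:J}
\begin{aligned}
J_0(h)&\triangleq h^2\eps^2(\eps+\theta)^2,\\
J_1(h)&\triangleq h^2\bigl(\eps^3+\min\{\eps,\theta\}^2\bigr),\\
J_2(h)&\triangleq h\eps.
\end{aligned}
\end{equation}
They satisfy $J_0\le KJ_1$ and $J_1\le KJ_2$ for $h\le\mu_+-\mu_-$. In the following, two coefficients $\mu$ and $\tilde\mu=\mu+h$ in $[\mu_-,\mu_+]$ are compared under the same slip history. Tildes refer to $\tilde\mu$, and $X\triangleq\|\Delta\eta\|_\infty$.

\begin{lemma}\label{lem:sens}
For a history of class $(\eps,\theta)$,
\begin{gather}
|\Delta\zeta_\tau(\tau+\xi)|\le X+Kh\bigl(\ell_\theta\one_B(\tau)+\eps\one_{[1-\ell,1]}(\xi)\bigr),\label{eq:dzeta}\\
X\le Kh\eps(\eps+\theta).\label{eq:X}
\end{gather}
If both slip histories are of this class, then suite $j$ satisfies
\begin{equation}\label{eq:upper}
\|\bm f_{\tilde\mu}-\bm f_\mu\|_T^2\le KJ_j(h)(T+1).
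\end{equation}
\end{lemma}
\begin{proof}
At entry, $|\Delta\zeta_\tau|\le X$. Apply Lemma~\ref{lem:play}(ii) on $[0,\ell_\theta]$ if $\tau\in B$, and on the trailing zone for every $\tau$. On these intervals $|\Delta g|$ is at most $Kh\ell_\theta$ and $Kh\eps$, respectively, and elsewhere both tips are at rest. This proves \eqref{eq:dzeta}. Averaging over the patch and using \eqref{eq:carcass} gives
\[
X\le\psi\bigl(X+Kh(\ell_\theta\theta+\eps\ell)\bigr),
\]
which implies \eqref{eq:X} because $\psi<1$.

Since $|\Delta z_\tau|\le X+|\Delta\zeta_\tau|$, it follows that
\[
\int_0^1|\Delta z_{s-\xi}(s)|\dif\xi\le Kh\eps(\eps+\theta).
\]
This bounds $\Delta Y$ and $\Delta M$, and proves \eqref{eq:upper} for $j=0$. Similarly, the integral of $|\Delta z_\tau|^2$ over one passage is at most $K(X^2+h^2\ell_\theta^2+h^2\eps^3)\le KJ_1(h)$. There are at most $K(T+1)$ sensor passages, which proves the case $j=1$.

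For $j=2$, put $k\triangleq\mu/\tilde\mu$. The pair $(k\tilde\eta,k\tilde\zeta_\tau)$ satisfies \eqref{eq:law} with the bound $\mu q$. Let $U$ be the interval of values $s\le S$ that bristle $\tau$ spends in one of the two zones. Then $|U|\le\ell$ and $|1-k|\le Kh$, and $|z_\tau-k\tilde z_\tau|\le Kh\eps$ by the previous estimates. Lemma~\ref{lem:play}(iii) and the Lipschitz bounds of Proposition~\ref{prop:wp} therefore give
\begin{equation}\label{eq:L1}
\int_U|\Delta\zeta_\tau'|\le Kh\eps+\int_U|\Delta\eta'|.
\end{equation}
Sum over the two zones and integrate over $\tau\in[-1,S]$. Each $s$ is counted for a set of $\tau$ of measure at most $2\ell$, so \eqref{eq:deta} yields
\[
\int_0^S|\Delta\eta'|\le Kh\eps(S+1)+2\ell\int_0^S|\Delta\eta'|.
\]
The last term can be absorbed, as $2\ell\le1/2$. The passages of one sensor are disjoint, so by \eqref{eq:L1} the integral of $|\Delta z_\tau'|$ over all of them is at most $Kh\eps(S+1)$. Since $|\Delta z_\tau'|\le K$, the same bound holds for $|\Delta z_\tau'|^2$.
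\end{proof}

Bounds of this kind limit every estimator, through the following version of the two-point method.

\begin{lemma}\label{lem:test}
Consider two models with signals $\bm f$ and $\tilde{\bm f}$, whose friction coefficients differ by more than $2h$. Suppose that one policy and one estimator satisfy \eqref{eq:goal} for both, with $\gamma\le1/4$. If $\|\tilde{\bm f}-\bm f\|_T^2\le V$ on every run that is gentle for the first model, then $V\ge\frac12\log(1/\gamma)$.
\end{lemma}
\begin{proof}
Let $H$ be the event in \eqref{eq:goal} for the first model. Then $\mathbb P(H)\ge1-\gamma$ and $\tilde{\mathbb P}(H)\le\gamma$. By \eqref{eq:lik}, $L/\tilde L=\exp(N-\frac12\langle N\rangle)$, where $N$ is the terminal value of a continuous $\tilde{\mathbb P}$-martingale with quadratic variation $\langle N\rangle=\|\tilde{\bm f}-\bm f\|_T^2$. On $H$,
\[
(L/\tilde L)^2\le\mathrm e^V\exp(2N-2\langle N\rangle),
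\]
and the last exponential has expectation one. The Cauchy--Schwarz inequality gives $(1-\gamma)^2\le\gamma\mathrm e^V$. It remains to note that $(1-\gamma)^2\ge\sqrt\gamma$ for $\gamma\le1/4$.
\end{proof}

\section{Probing maneuvers and estimator design}\label{sect:design}
This Section shows that the rates \eqref{eq:J} are attained, solves Problem~\ref{prob}, and then relaxes the knowledge of the tires.

\subsection{Probing maneuvers}
By Lemma~\ref{lem:conf}(a), there is $b_0\in(0,K_0]$ such that $\omega(\beta)\le b_0\eps$ implies \eqref{eq:gentleA} for every $\mu$, on either axle. The rear slip may be any causal signal bounded by $b_0\eps$. The front slip is the sum of a \emph{probe} and of any causal correction bounded by $b\eps$, where $b\in(0,1]$ is a small constant. These free terms remain available to a lateral controller. The rest of this subsection concerns the front axle.

Fix $\alpha^+\in(\alpha^*(\mu_+),\bar\alpha)$. A \emph{pulse of length $d$} equals $\alpha^+$ on an interval of length $d$, called its \emph{rise}, and then equals $-\alpha^0/2$ until its integral returns to zero. It lasts $n_0d$, where $n_0\triangleq1+2\alpha^+/\alpha^0\ge3$. Three probes are used.
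\begin{enumerate}
\item[(P1)] The constant $2b\eps$.
\item[(P2)] Pulses of length $d=b\eps$, repeated with period $\Pi=n_0d/\vartheta$. Here $K_2\eps\le\vartheta\le\theta_0$, and the constants $K_2\ge n_0$ and $\theta_0\le1$ are chosen in Lemma~\ref{lem:pulse}.
\item[(P3)] One pulse of length $d=b\min\{\eps,\theta\}$ per wheel revolution, starting when a chosen front sensor enters the patch. This probe is used for $\theta\ge\eps^{3/2}$.
\end{enumerate}
In all cases $\omega(\beta)\le(3+\alpha^+)b\eps$, and $b$ is fixed so that this is at most $b_0\eps$. For small $\eps$, the slip is bounded by $\bar\alpha$ and $E$ consists of the rises. In (P2), $n_0d\le\Pi\le1$ and $|E\cap I|\le2d/\Pi\le\vartheta$. The three histories are therefore of class $(\eps,0)$, $(\eps,\vartheta)$, and $(\eps,d)$, respectively.

For each bristle, define
\begin{align*}
\sigma_\tau(\xi)&\triangleq\zeta_\tau(\tau+\xi)-\eta(\tau),\\
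G_\tau(\xi)&\triangleq\eta(\tau+\xi)-\eta(\tau)-\mu q(\xi).
\end{align*}
The first function is the net distance slid since entry. Then
\begin{gather}
G_\tau-\tilde G_\tau\ge hq-2X,\label{eq:G}\\
\Delta z_\tau(\tau+\xi)=\Delta\eta(\tau+\xi)-\Delta\eta(\tau)+(\sigma_\tau-\tilde\sigma_\tau)(\xi).\label{eq:dz}
\end{gather}
The terms in $\Delta\eta$ are caused by the carcass, and they cancel on average. Indeed, their contribution to $\int_0^T\Delta\bar z$ equals $\int_0^1\int_{T-\xi}^T\Delta\eta(s)\dif s\dif\xi$, which has modulus at most $X$. The bristles with $\tau\in[-1,0]\cup[T-1,T]$ are controlled by \eqref{eq:dzeta} and \eqref{eq:X}. Hence, for a history of class $(\eps,\theta)$ and $T\ge1$,
\begin{equation}\label{eq:avg}
\int_0^T\Delta\bar z\dif s\ge\int_0^{T-1}Q_\tau\dif\tau-Kh\eps(\eps+\theta),
\end{equation}
where $Q_\tau\triangleq\int_0^1(\sigma_\tau-\tilde\sigma_\tau)\dif\xi$. Moreover, since $\bm\Sigma^{-1}\mathbf A_2$ is invertible,
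\begin{equation}\label{eq:CS}
\|\Delta\bm f\|_T^2\ge c\|\Delta\bar z\|_T^2\ge\frac cT\Bigl(\int_0^T\Delta\bar z\dif s\Bigr)^2.
\end{equation}
In the next two results, $T$ is larger than a suitable constant.

\begin{lemma}\label{lem:steady}
Under (P1), there is $c_1>0$ such that, for every $\mu$ and $\tau\in[0,T-1]$,
\begin{equation}\label{eq:slide}
z_\tau(\tau+\xi)=\mu q(\xi),\qquad\xi\in[1-c_1\eps,1].
\end{equation}
Moreover, $\|\Delta\bm f\|_T^2$ is at least $ch^2\eps^4T$, $ch^2\eps^3T$, and $ch\eps T$ for suites $0$, $1$, and $2$, respectively.
\end{lemma}
\begin{proof}
Proposition~\ref{prop:wp} gives $\eta'\ge\phi b\eps$ for $s>0$, and \eqref{eq:X} gives $X\le Kh\eps^2$. By Lemma~\ref{lem:lead} with $\theta=0$, no bristle slides before the trailing zone. Thus $G_\tau\le0$ on $[0,1-\ell]$, and $G_\tau(1-\ell)<0$ by \eqref{eq:middle}.

In the trailing zone $q'\le-c$, so $G_\tau$ is strictly increasing there. Since $G_\tau(1)>0$, it has exactly one zero $\xi_*$ in this zone. The function $\max\{G_\tau,0\}$ defines a solution of \eqref{eq:law}, and so equals $\sigma_\tau$. At the zero, $\mu q(\xi_*)\ge\phi b\eps/2$. By \eqref{eq:q}, $1-\xi_*\ge c_1\eps$, which proves \eqref{eq:slide}.

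For suite $0$, the difference $\sigma_\tau-\tilde\sigma_\tau$ vanishes outside the trailing zone. By \eqref{eq:G}, it is at least $-2X$ in that zone, and at least $hq-2X$ on $[1-c_1\eps,1]$. Hence $Q_\tau\ge ch\eps^2-2X\ell\ge ch\eps^2$ for small $\eps$. The claim follows from \eqref{eq:avg} and \eqref{eq:CS}.

For suite $1$, \eqref{eq:slide} shows that each complete passage contributes at least $ch^2\eps^3$. A front sensor makes at least $cT$ such passages.

For suite $2$, \eqref{eq:G} gives $\tilde G_\tau(\xi_*)\le2X-hq(\xi_*)\le-ch\eps$. As $\tilde G_\tau$ is increasing and Lipschitz in the trailing zone, its zero satisfies $\tilde\xi_*\ge\xi_*+ch\eps$. Between the two zeros, $z_\tau'=\mu q'\le-c$ and $\tilde z_\tau'=\tilde\eta'\ge0$. Each complete passage therefore contributes at least $ch\eps$.
\end{proof}

The pulses act through a different mechanism. A bristle that enters during a rise is dragged along while its friction bound is still small. It does not slide back during the slow return, and so carries a friction-dependent offset across the patch.

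\begin{lemma}[Leading-edge rectification]\label{lem:pulse}
The constants $\theta_0$ and $K_2$ can be chosen so that, under (P2), suite $0$ satisfies $\|\Delta\bm f\|_T^2\ge ch^2\eps^2\vartheta^2T$. Under (P3), suite $1$ satisfies $\|\Delta\bm f\|_T^2\ge ch^2\min\{\eps,\theta\}^2T$.
\end{lemma}
\begin{proof}
In both cases $\alpha\ge-\alpha^0$, so \eqref{eq:margin} gives $\eta'(\tau+\xi)\ge-\mu q'(\xi)$ in the leading zone. It follows that
\begin{equation}\label{eq:max}
\sigma_\tau(\xi)=\max_{[0,\xi]}G_\tau,\qquad\xi\in[0,\ell].
\end{equation}
Indeed, the right-hand side is nondecreasing, gives $z_\tau\le\mu q$, and increases only when equality holds. If the maximum is attained at $\hat\xi$, it also gives
\[
z_\tau(\tau+\xi)=\eta(\tau+\xi)-\eta(\tau+\hat\xi)+\mu q(\hat\xi)\ge-\mu q(\xi).
\]
Hence it defines the solution of \eqref{eq:law}.

Now let $\hat\xi$ maximize $\tilde G_\tau$ on $[0,\ell]$. By \eqref{eq:G} and \eqref{eq:max},
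\[
\sigma_\tau(\ell)-\tilde\sigma_\tau(\ell)\ge hq(\hat\xi)-2X.
\]
Let $B_0$ be the union of the first halves of the rises. For $\tau\in B_0$ and $\xi\le d/2$, \eqref{eq:tread} and concavity give
\[
\tilde\eta'(\tau+\xi)\ge\phi\alpha^+-K\eps>\mu_+q'(0)\ge\tilde\mu q'(\xi).
\]
Thus $\tilde G_\tau$ is strictly increasing on $[0,d/2]\subset[0,\ell]$. Consequently $\tau\in B$, $\hat\xi\ge d/2$, and $q(\hat\xi)\ge cd$. Since no tip moves between the two zones,
\begin{equation}\label{eq:offset}
\sigma_\tau-\tilde\sigma_\tau\ge chd\,\one_{B_0}(\tau)-2X\one_B(\tau)
\quad\text{on }[\ell,1-\ell].
\end{equation}

Under (P2), $X\le Kh\eps\vartheta$. Within $[0,T-1]$, the set $B_0$ has measure at least $(T-2)\vartheta/(2n_0)$, and $B$ has measure at most $K\vartheta T$. By \eqref{eq:dzeta}, the two zones change $Q_\tau$ by at most $Kh\eps^2$. Therefore
\[
\int_0^{T-1}Q_\tau\dif\tau\ge h\eps T\,(c\vartheta-K\vartheta^2-K\eps),
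\]
with constants independent of $\theta_0$ and $K_2$. Choose $\theta_0$ small and $K_2$ large, so that the bracket is at least $c\vartheta/2$. The first claim then follows from \eqref{eq:avg}, with $\vartheta$ in place of $\theta$, and from \eqref{eq:CS}.

Under (P3), $X\le Kh\eps^2$ and $d\ge b\eps^{3/2}$, and the sensor always enters in $B_0$. By \eqref{eq:dz} and \eqref{eq:offset}, its signal satisfies $\Delta z_\tau\ge chd-4X\ge chd/2$ on $[\ell,1-\ell]$ for small $\eps$. Each complete passage thus contributes at least $ch^2d^2$.
\end{proof}

\subsection{Minimax estimation time}
Theorem~\ref{th:main} combines the preceding estimates into the main result.

\begin{theorem}\label{th:main}
Consider the model of Section~\ref{sect:model} under Assumptions~\ref{ass:p} and~\ref{ass:a}, with all parameters other than $\mu$ known. There is $\eps_0>0$ such that, uniformly in $\eps\in(0,\eps_0]$, $\theta\in[0,1]$, $h\in(0,(\mu_+-\mu_-)/3]$, and $\gamma\in(0,1/4]$,
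\begin{subequations}
\begin{align}
T_0&\asymp\frac{\log(1/\gamma)}{h^2\eps^2(\eps+\theta)^2},\\
T_1&\asymp\frac{\log(1/\gamma)}{h^2(\eps^3+\min\{\eps,\theta\}^2)},\\
T_2&\asymp\frac{\log(1/\gamma)}{h\eps}.
\end{align}
\end{subequations}
The upper bounds are attained by maximizing the likelihood on a finite grid, with at most one tread sensor and with runs that are always gentle.
\end{theorem}
\begin{proof}
\emph{Lower bounds.} Take $\mu=\mu_-$ and $\tilde\mu=\mu_-+3h$. By Lemma~\ref{lem:conf}, a run that is gentle for $\mu$ is of class $(\eps,\theta)$. If \eqref{eq:goal} holds, Lemmata~\ref{lem:sens} and~\ref{lem:test} therefore give
\[
KJ_j(h)(T+1)\ge\tfrac12\log(1/\gamma).
\]
For small $\eps_0$, $KJ_j(h)\le\frac14\log4$. Hence $T\ge c\log(1/\gamma)/J_j(h)$.

\emph{Choice of the probe.} For suite $0$, use (P1) if $\theta<K_2\eps$. Otherwise use (P2) with $\vartheta=\min\{\theta,\theta_0\}$, which is permitted once $\eps_0\le\theta_0/K_2$. For suite $1$, use (P1) if $\theta<\eps^{3/2}$, and (P3) otherwise. For suite $2$, use (P1). All tread sensors except one on the front axle may be ignored.

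These runs are gentle for every $\mu$. For $T$ larger than a constant, Lemmata~\ref{lem:sens}, \ref{lem:steady}, and~\ref{lem:pulse} show that
\begin{equation}\label{eq:two}
\|\bm f_{\tilde\mu}-\bm f_\mu\|_T^2\asymp TJ_j(|\tilde\mu-\mu|)
\end{equation}
on every run and for all $\mu,\tilde\mu\in[\mu_-,\mu_+]$.

\emph{Estimator.} Let $\hat\mu$ maximize \eqref{eq:lik} on a uniform grid of $[\mu_-,\mu_+]$ with spacing between $c_2h/2$ and $c_2h$. Let $\mu_0$ be a grid point nearest to the true value $\mu$. For a grid point $\tilde\mu$ with $|\tilde\mu-\mu|>h$, put $V\triangleq TJ_j(|\tilde\mu-\mu|)$. Under $\mathbb P_\mu$,
\[
\log\frac{L_{\tilde\mu}}{L_{\mu_0}}
=N-\tfrac12\|\bm f_{\tilde\mu}-\bm f_\mu\|_T^2+\tfrac12\|\bm f_{\mu_0}-\bm f_\mu\|_T^2,
\]
where $N=\int_0^T(\bm f_{\tilde\mu}-\bm f_{\mu_0})^{\mathrm T}\dif\bm W$. By \eqref{eq:two}, $\langle N\rangle\le KV$, and the right-hand side is at most $N-cV$ if the constant $c_2$ is small. The exponential martingale inequality gives
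\[
\mathbb P_\mu(\hat\mu=\tilde\mu)\le\mathbb P_\mu(N\ge cV)\le\mathrm e^{-cV}.
\]
For each integer $n\ge1$, at most $K$ grid points satisfy $nh<|\tilde\mu-\mu|\le(n+1)h$, and these have $V\ge nTJ_j(h)$. Therefore
\[
\mathbb P_\mu(|\hat\mu-\mu|>h)\le K\sum_{n\ge1}\mathrm e^{-cnTJ_j(h)}.
\]
This is at most $\gamma$ for $T=K\log(1/\gamma)/J_j(h)$ with $K$ large. Such a horizon also exceeds the constant required for \eqref{eq:two}.
\end{proof}

\begin{remark}\label{rem:thr}
The interval $[\mu_-,\mu_+]$ may be arbitrarily short. In this sense the threshold \eqref{eq:thr} is sharp for the front axle: the chassis exponent is four if the slip limits lie below the thresholds, and two if the front limit lies above its threshold.
\end{remark}

\begin{remark}\label{rem:rate}
Suppose that $\alpha$ is Lipschitz on $(-\infty,S]$ with a fixed constant $R$. If $|\alpha(s)|>\alpha^0$ for some $s$, then $\omega(\beta)\ge\frac12\alpha^0\min\{1,\alpha^0/(2R)\}$. By Lemma~\ref{lem:conf}(b), this contradicts \eqref{eq:gentleA} for small $\eps$. Hence the lower bounds for $\theta=0$ apply under any fixed limit on the slip rates, with $\eps_0$ depending on that limit.
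\end{remark}

\subsection{Unknown tire parameters}\label{sect:unknown}
The online estimation of cornering stiffnesses and relaxation lengths is listed as a research direction in \cite{Source}. The next result shows how ignorance of these parameters affects friction estimation.

\begin{theorem}\label{th:unknown}
Let $\theta=0$. Suppose that each $C_i$ is only known to lie in a nondegenerate compact subinterval of $(0,\infty)$, and each $\lambda_i$ in a compact subinterval of $[a_i,\infty)$. Let Assumptions~\ref{ass:p} and~\ref{ass:a} hold, and require \eqref{eq:goal}, for all these parameter values. Then, uniformly for sufficiently small $\eps$ and $h$ and for $\gamma\in(0,1/4]$,
\[
T_j\asymp\frac{\log(1/\gamma)}{h^2\eps^{4-j}},\qquad j\in\{0,1,2\}.
\]
\end{theorem}
\begin{proof}
All previous constants may be chosen uniformly over the parameter ranges.

\emph{Lower bounds.} For $j=0,1$, fix the tire parameters and apply Theorem~\ref{th:main}. For $j=2$, take the smallest values of $\mu,C_1,C_2$ and multiply all three by $1+3h/\mu_-$, keeping $\lambda_1,\lambda_2$ fixed. This leaves $\phi$ and $\mu q$, and hence all deflections, unchanged. On a gentle run the forces and moments change by at most $Kh\eps$. Lemma~\ref{lem:test} applies with $V=Kh^2\eps^2T$.

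\emph{Stationary forces.} Set the rear slip to zero. Set the front slip to $b\eps$ on the first half of the run and to $2b\eps$ on the second half. This is (P1) with an admissible correction. For the front axle, write $\mu q=\nu q_0$, with $\nu\triangleq\mu/C$ and the known function $q_0\triangleq F_z\bar p/2$.

For a small constant slip $\alpha>0$, there is a stationary solution with $\eta^\star$ affine and deflection $\min\{\alpha\xi,\nu q_0(\xi)\}$. Its force is $2C\alpha\Phi(\alpha/\nu)$, where
\[
y\Phi(y)\triangleq\int_0^1\min\{y\xi,q_0(\xi)\}\dif\xi.
\]
On a half of the run that starts at $s_0$, choose $\eta^\star$ to match $\beta$ on that half. By \eqref{eq:carcass} and Lemma~\ref{lem:play}(ii),
\[
|\eta(s)-\eta^\star(s)|\le\psi\max_{[s-1,s]}|\eta-\eta^\star|.
\]
Since $|\eta-\eta^\star|\le K$ on $[s_0-1,s_0]$, the force converges geometrically, uniformly in the parameters.

The averages of the noisy force over the two halves are therefore Gaussian estimates of
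\[
Y^{(k)}\triangleq2Ckb\eps\,\Phi(kb\eps/\nu),\qquad k\in\{1,2\},
\]
with bias and variance at most $K/T$. For $T\ge1$, both errors are at most $e_T\triangleq K\sqrt{\log(1/\gamma)/T}$, with probability at least $1-\gamma/2$.

\emph{Estimation of $\nu$.} The derivative of $y\Phi(y)$ is $\xi_*(y)^2/2$, where $q_0(\xi_*)/\xi_*=y$. By the inverse function theorem, $\xi_*$ is $C^1$ for small $y\ge0$, with $\xi_*(0)=1$ and $\xi_*'(0)=1/q_0'(1)$. Thus $\Phi$ is $C^1$ there, with $\Phi(0)=1/2$ and $\Phi'(0)<0$.

Consequently, the derivative of $Y^{(2)}/Y^{(1)}$ with respect to $\nu$ has constant sign and modulus at least $c\eps$. This ratio does not otherwise depend on the unknown parameters, and it is estimated within $Ke_T/\eps$ when $e_T\le c\eps$. Projecting onto its range and inverting gives $|\hat\nu-\nu|\le Ke_T\eps^{-2}$ for suite $0$.

For suites $1$ and $2$, \eqref{eq:slide} shows that the sensor reads $\nu q_0$ or $\nu q_0'$ on the last $c_1\eps$ of each complete passage. The known regressors have total energy at least $c\eps^3T$ and $c\eps T$. Linear least squares, projected onto the range of $\nu$, gives errors at most $Ke_T\eps^{-3/2}$ and $Ke_T\eps^{-1/2}$, with probability at least $1-\gamma/2$.

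\emph{Estimation of $\mu$.} The formula for $Y^{(1)}$ now gives $\hat C$ with $|\hat C-C|\le K(e_T/\eps+|\hat\nu-\nu|)$. Hence $\hat\mu\triangleq\hat C\hat\nu$ has error at most $Ke_T\eps^{-(4-j)/2}$ for suite $j$. This is at most $h$ for a horizon of the stated order, which also ensures $e_T\le c\eps$.
\end{proof}

Knowledge of the pressure distribution, in contrast, cannot be dropped.

\begin{proposition}\label{prop:pressure}
Let $\bar p$ satisfy Assumption~\ref{ass:p}, and let $0<\tilde\mu<\mu$. There is a pressure $\tilde p$ satisfying the same conditions with the following property. For sufficiently small $\eps$, any $\theta$, any suite, and any horizon, no policy and estimator satisfy \eqref{eq:goal} for both $(\mu,\bar p)$ and $(\tilde\mu,\tilde p)$ with $h<(\mu-\tilde\mu)/2$ and $\gamma\le1/4$.
\end{proposition}
\begin{proof}
Let $\chi$ be a bounded, nondecreasing, concave $C^1$ function on $[0,\infty)$ with $\chi(y)=y$ on $[0,1]$. The integral of $k\chi(\mu\bar p/k)$ is continuous in $k>0$. It tends to zero as $k\to0$ and equals $\mu$ for large $k$. Choose $k$ so that it equals $\tilde\mu$, and define $\tilde\mu\tilde p\triangleq k\chi(\mu\bar p/k)$.

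The two friction bounds agree wherever $\mu\bar p\le k$, and both exceed a positive constant elsewhere. On a run that is gentle for $(\mu,\bar p)$, Lemma~\ref{lem:conf} gives $|z_\tau|\le K\eps$. For small $\eps$, the same functions therefore solve both models. Lemma~\ref{lem:test} with $V=0$ gives a contradiction.
\end{proof}

\section{Numerical illustration and discussion}\label{sect:num}
The front axle of \cite{Source} has $C=7\cdot10^4$~N, $a=0.055$~m, $\lambda=0.195$~m, and a static load $F_z\approx7850$~N. For parabolic pressure and a small constant slip $\alpha>0$, the sliding fraction of the patch is $y=C\alpha/(3\mu F_z)$, and
\[
Y=\mu F_z\bigl(1-(1-y)^3\bigr),\qquad
\frac{\partial Y}{\partial\mu}=F_z(3y^2-2y^3).
\]
For $\mu=1$ and $Y=0.1F_z\approx785$~N, the sliding zone is about $3.8$~mm long. To first order, a 10\% change in friction alters the force by only $2.7$~N. At the start of the same zone, the normalized deformation velocity $z_\tau'$ jumps from about $0.012$ to about $-0.31$. The jump keeps its size as the force tends to zero, which explains the last row of Table~\ref{tab:rates}.

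For these parameters, the threshold \eqref{eq:thr} is about $1.19\mu$~rad. It is a small angle only on very slippery roads. Moreover, the rises in (P2) and (P3) last at most millimeters of travel, which is beyond ordinary steering actuators at road speeds. The practically relevant case is therefore $\theta=0$, in agreement with Remark~\ref{rem:rate}. The pulses show that a force limit alone does not imply the fourth-power law.

The results concern orders of magnitude within the stated model, and have not been tested experimentally. The model neglects spin, belt inertia, and load variations, and assumes no link between stiffness and friction. The upper bounds for tread sensors use continuous-time data, and a real sensor must resolve the sliding zone to benefit from them. Finally, Problem~\ref{prob} imposes no path constraint. Sampling the measurements or adding such constraints leaves all the lower bounds valid.

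\section{Conclusions}\label{sect:concl}
The minimax time for estimating friction at low excitation was determined, up to constants, for an all-wheel steering vehicle with transient Coulomb brush tires, known pressure distribution, and white noise. Below an explicit slip threshold, no feedback law or estimator based on chassis measurements improves on the order $\eps^{-4}h^{-2}$. A single rotating sensor of the deformation velocity attains $\eps^{-1}h^{-1}$ for calibrated tires, and $\eps^{-2}h^{-2}$ when the stiffnesses and relaxation lengths are unknown. Above the threshold, rectification at the leading edge lowers the chassis exponent for calibrated tires from four to two.

Further work should address tread sensors of finite resolution, combined slip, and friction that varies along the road. It would also be valuable to find the smallest utilization at which friction becomes identifiable without knowledge of the pressure distribution.

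\end{document}
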